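\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\def\mY{\mathcal{Y}}
\def\mW{\mathcal{W}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\VAR{{\rm VAR}}
\def\COV{{\rm COV}}
\def\tr{\operatorname{tr}}
\def\tht{\theta_\star}
\def\ph{\varphi}
\def\eps{\varepsilon}
\def\Ws{W_\star}
\def\Wi{W_{\rm iid}}

\title{The optimal instrumental density for maximum likelihood
estimation based on the Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Markov chain Monte Carlo maximum likelihood the instrumental density
determines both the importance weights and the dependence along the chain.
We find the best instrumental density for the random scan Gibbs sampler.
The asymptotic Monte Carlo variance turns out to be convex in this density,
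and its infimum is the squared value of a minimal flow problem. We also
determine the worst case over all models with $d$ response coordinates.
The least attainable ratio of the Monte Carlo variance to the Fisher
information is then asymptotic to $\pi^2d^2/2$ for binary responses and to
$8d^2$ for general ones. These constants are attained by an arcsine mixture
and an Ewens mixture, respectively.
\end{abstract}

\section{Introduction}\label{sec:intro}

A likelihood often contains an integral that cannot be evaluated, such as the
norming constant of a Markov random field or an integral over missing data.
Markov chain Monte Carlo maximum likelihood (MCMCML) replaces this integral by
an importance sampling average along a Markov chain \cite{GT92,G94}.
Miasojedow, Niemiro and Rejchel \cite{MNR} proved that the resulting estimator
is asymptotically normal in models with covariates, when one chain serves all
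the observations. Simulation affects their limit law through a single matrix
$W$. Their example is the autologistic model with a Gibbs sampler, whose
stationary density $h$ is left free. We ask which $h$ makes $W$ smallest, and
how large $W$ can remain after this choice is made.

For independent sampling the best $h$ is classical \cite{KM53}, and its form for
Monte Carlo maximum likelihood is derived in \cite{MNPRa}. The common choice of
$h$ from the parametric family itself is discussed in \cite{MNPRb}. These
results do not carry over to the Gibbs sampler, because changing $h$ also
changes the transition kernel. It is known that flattening a distribution can
speed up a chain \cite{MP99}, and histograms of a one-dimensional statistic are
optimized heuristically in \cite{THT04}. Other work keeps $h$ fixed and
optimizes the scan probabilities \cite{LC06,P26}. Two results are closer to
ours. Chak, Leli\`evre, Stoltz and Vaes \cite{CLSV} find the optimal importance
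distribution for the Langevin diffusion in dimension one, and search for it
numerically in higher dimensions. Olesker-Taylor and Zanetti
\cite[Theorem B]{OZ} show that on a finite connected graph, after a small change
of the stationary law, some reversible chain has relaxation time at most of the
order of the squared diameter. On a finite product of $d$ sets this gives the
order $d^2$, but for a specially designed chain rather than the Gibbs sampler,
and without a sharp constant.

Our first result characterizes the optimal density for the Gibbs sampler in
every dimension and for every parameter dimension. The second compares the
optimal variance with that of independent sampling. It bounds their ratio on
both sides by a transport distance and gives its exact supremum for each $d$.
The third gives explicit densities that control the whole matrix $W$, with the
asymptotically sharp constants $\pi^2/2$ and $8$. No weak dependence or high
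temperature condition is needed.

Several ideas in the proofs come from elsewhere. Our formula for $W$ is a
version of Thomson's principle for electrical networks. The passage from an
optimal density to a minimal flow parallels optimal design \cite{E52,KW60} and
mass optimization \cite{BB01}. Interpolation by noise on the discrete cube, with
its constant $\pi/2$, is used in \cite{IHV}, and spacing distributions evenly in
the Fisher metric is familiar from path sampling \cite{GM98}.

Section \ref{sec:models} recalls the models and defines the sampler. Section
\ref{sec:main} contains the three theorems and their application to autologistic
models. The theorems are proved in Section \ref{sec:proofs}.

\section{Description of the models}\label{sec:models}

Throughout, $y=(y(1),\ldots,y(d))$ belongs to
$\mY=\mY_1\times\cdots\times\mY_d$. Each $\mY_j$ is a Borel subset of a
Euclidean space with a $\sigma$-finite measure, and $dy$ is the product measure.
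On finite sets we use counting measure. We identify a density with the measure
it defines, and write $A\preceq B$ if $B-A$ is nonnegative definite.

\subsection{Models with intractable constants}

Let $p(y|x,\theta)=f(y|x,\theta)/C(x,\theta)$ be the density of the response
given the covariate $x$, where $f>0$ is known and $C$ is intractable. The
observations $(Y_i,X_i)$, $i\le n$, are i.i.d.\ with density $g$. Given an
independent Markov chain $Y^1,\ldots,Y^m$ with stationary density $h$, the
MCMCML estimator $\hat\theta_n^m$ maximizes
\[
\sum_{i=1}^n\log f(Y_i|X_i,\theta)
-\sum_{i=1}^n\log\Big[\frac1m\sum_{k=1}^m\frac{f(Y^k|X_i,\theta)}{h(Y^k)}\Big].
\]
Let $\tht$ maximize $\Ex_g\log p(Y|X,\theta)$. Denote by $V$ the covariance
matrix of the gradient of $\log p(Y|X,\theta)$ at $\tht$, and by $D$ its
expected Hessian there. Put
\[
\bar p(y)=\Ex_{X\sim g}\,p(y|X,\tht),\qquad
\ph(y)=\Ex_{X\sim g}\nabla p(y|X,\tht),\qquad \bar\Psi=\ph/h .
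\]
For a reversible, geometrically ergodic chain, and under the regularity
conditions of the main theorem of \cite{MNR},
\begin{equation}\label{clt}
\sqrt n\,(\hat\theta_n^m-\tht)\to_{\rm d}
\mathcal N\big(0,D^{-1}(V+\tau W)D^{-1}\big)
\end{equation}
when $n,m\to\infty$ and $n/m\to\tau\in(0,\infty)$. Here
\begin{equation}\label{W}
W=\VAR_h\bar\Psi(Y^1)+2\sum_{k=2}^\infty
\COV_h\big(\bar\Psi(Y^1),\bar\Psi(Y^k)\big).
\end{equation}

Our theorems concern the matrix \eqref{W}, and we use \eqref{clt} only to
interpret them. We assume that $\int\nabla p(y|x,\tht)\,dy=0$, that $\ph$ is not
almost everywhere zero, and that the Fisher information
\[
F=\Ex_{X\sim g}\int\frac{\nabla p(y|X,\tht)\nabla^Tp(y|X,\tht)}{p(y|X,\tht)}\,dy
\]
is finite. In a correctly specified regular model $F=V=-D$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{fisher}
\int\frac{\ph\ph^T}{\bar p}\,dy\preceq F,
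\end{equation}
and $\ph$ is integrable with $\int\ph\,dy=0$.

\subsection{Models with missing data}

If $x$ is observed and $y$ is missing, the Monte Carlo variance in \cite{MNR} is
again \eqref{W}, with $p(y|x,\theta)$ understood as the conditional density of
the missing data. Then $F$ is the missing information. With this reading,
Theorem \ref{thm:opt} and the bounds on $W$ in Theorems \ref{thm:price} and
\ref{thm:univ} apply without change.

\subsection{The Gibbs sampler}

One step of the sampler picks a uniformly random index $j$ and redraws $y(j)$
from its conditional law under $h$. Thus the transition operator on $L^2(h)$ is
$P=\frac1d\sum_jP_j$, where $P_j$ is the conditional expectation given all the
coordinates except the $j$-th. We write $W(h)$ for \eqref{W} computed for this
chain.

The symbol $v_j$ always denotes a function that does not depend on the $j$-th
coordinate. The spectral gap of $P$ is the infimum of
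$\mathcal E_h(u)/\VAR_hu$, where
\begin{equation}\label{dir}
\mathcal E_h(u)=\langle u,(I-P)u\rangle_h
=\frac1d\sum_{j=1}^d\min_{v_j}\int(u-v_j)^2h\,dy,
\qquad \VAR_hu=\min_{c\in\mathbb R}\int(u-c)^2h\,dy .
\end{equation}
We call a density $h$ \emph{admissible} if $h>0$, $\bar\Psi\in L^2(h)$ and the
spectral gap is positive. The last requirement is the form in which geometric
ergodicity is used in \cite{MNR}. If $\mY$ is finite, every positive density is
admissible. For admissible $h$ the function $w=\sum_{k\ge0}P^k\bar\Psi$ solves
$(I-P)w=\bar\Psi$ in $L^2(h)$.

\section{Main results}\label{sec:main}

We study the quantity
\[
\Ws=\inf\{\tr W(h):\ h\text{ admissible}\}.
\]
The criterion $\tr D^{-1}WD^{-1}$ reduces to this one on replacing $\ph$ by
$D^{-1}\ph$. For independent sampling the corresponding infimum is
$\Wi=\big(\int|\ph|\,dy\big)^2$, and the best density is proportional to
$|\ph|$.

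A \emph{splitting} of $\ph$ is a family of integrable functions
$\ph_1,\ldots,\ph_d$ such that, almost everywhere,
\[
\ph_1+\cdots+\ph_d=\ph,\qquad \int_{\mY_j}\ph_j(y)\,dy(j)=0\quad(j=1,\ldots,d).
\]
On $\{0,1\}^d$ this is a flow along the edges of the cube with divergence $\ph$.
For vectors $a_1,\ldots,a_d$ define
\[
Q(a_1,\ldots,a_d)=2d\sum_j|a_j|^2-\Big|\sum_ja_j\Big|^2 .
\]
Since $Q(a)\ge d\sum_j|a_j|^2$, the function $\sqrt Q$ is a norm. Finally, let
\begin{equation}\label{N}
N(\ph)=\inf\int\sqrt{Q(\ph_1,\ldots,\ph_d)}\,dy ,
\end{equation}
where the infimum runs over all splittings of $\ph$.

\begin{thm}\label{thm:opt}\leavevmode
\begin{enumerate}
\item[(a)] For every admissible $h$,
\begin{equation}\label{thomson}
\tr W(h)=\min\int\frac{Q(\ph_1,\ldots,\ph_d)}{h}\,dy ,
\end{equation}
where the minimum runs over all splittings of $\ph$. The pairs $(\ph,h)$ with
$h$ admissible for $\ph$ form a convex set, on which $W$ is jointly convex in
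the order $\preceq$.
\item[(b)] We have $\Ws=N(\ph)^2$. Suppose a splitting attains \eqref{N}, which
is always the case for finite $\mY$, and define the density
\begin{equation}\label{hstar}
h_\star=\sqrt{Q(\ph_1,\ldots,\ph_d)}\big/N(\ph).
\end{equation}
Then for each $\eps\in(0,1)$ there are admissible densities
$h\ge(1-\eps)h_\star$, and all of them satisfy $\tr W(h)\le\Ws/(1-\eps)$.
\item[(c)] For admissible $h$ let
$\sigma_h^2=\frac2d\sum_j|w-P_jw|^2-|\bar\Psi|^2$. Then $\sigma_h^2\geq0$,
$\tr W(h)=\Ex_h\sigma_h^2$ and
\[
\frac{(\Ex_h\sigma_h^2)^2}{\|\sigma_h\|_\infty^2}\le\Ws\le(\Ex_h\sigma_h)^2 .
\]
In particular, $\tr W(h)=\Ws$ if and only if $\sigma_h$ is almost everywhere
constant.
\end{enumerate}
\end{thm}

For $d=1$ formula \eqref{hstar} is the classical rule $h_\star\propto|\ph|$. For
$d>1$ the optimal density also puts mass along the routes that join the positive
and negative parts of $\ph$.

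Part (a) bears on an alternative scheme mentioned in \cite{MNR}, which uses a
separate chain for each observation. Treat the covariates $x_1,\ldots,x_n$ as
fixed, so that $\ph=\frac1n\sum_i\nabla p(\cdot|x_i,\tht)$. Suppose the $i$-th
Gibbs sampler makes $m_i$ steps and has a density $h_i$ admissible for
$\nabla p(\cdot|x_i,\tht)$, with Monte Carlo variance $W_i$. Put $m=\sum_im_i$.
Joint convexity with the weights $m_i/m$ gives
\[
\frac1m\,W\Big(\sum_i\frac{m_i}m\,h_i\Big)\preceq\frac1{n^2}\sum_i\frac{W_i}{m_i}.
\]
So, at an equal number of steps, one chain run on the mixture has no larger
asymptotic variance than the separate chains. This holds even if the mixture is
multimodal and its sampler mixes much more slowly than each of theirs.

Next we compare $\Ws$ with $\Wi$. For scalar $\theta$, let $\nu_+$ and $\nu_-$
be the positive and negative parts of $\ph$, normalized to probability
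distributions. Let $\Delta\in[1,d]$ be their transport distance, that is, the
least expected number of differing coordinates in a coupling of $\nu_+$ and
$\nu_-$. We use the constants
\[
\kappa_d=\Big(1+\frac d{\sqrt2}\sum_{k=1}^{d-1}\frac1{\sqrt{k(d-k)}}\Big)^2,
\qquad
\lambda_d=\Big(1+\sqrt{2d}\sum_{k=1}^{d-1}\frac1{\sqrt k}\Big)^2 .
\]
Comparison with integrals shows that $\kappa_d\sim\pi^2d^2/2$ and
$\lambda_d\sim8d^2$ as $d\to\infty$.

\begin{thm}\label{thm:price}
Let $\mY$ be finite and $\theta$ scalar.
\begin{enumerate}
\item[(a)] We have
\[
(\Delta-1)^2\le\frac{\Ws}{\Wi}\le\frac{\pi^2}4(2d-1)\Delta .
\]
The lower bound holds also for $W/\Wi$ with any irreducible, aperiodic and
reversible chain that changes at most one coordinate in a step.
\item[(b)] For each $d$, the supremum of $\Ws/\Wi$ over all such models equals
$\kappa_d$. It is approached by autologistic models.
\end{enumerate}
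\end{thm}

For a vector parameter, one density has to serve all directions at once. Let $K$
be the infimum of the numbers $K'$ such that $W(h)\preceq K'F$ for some
admissible $h$. Denote by $K_d$ the supremum of $K$ over all models with $d$
response coordinates, and by $K_d^{\rm bin}$ its supremum over models on
$\{0,1\}^d$.

We define two densities that depend on the model only through $\bar p$. On
$\{0,1\}^d$, draw a point from $\bar p$ and an angle $\vartheta$ uniformly from
$(0,\pi/2)$. Then flip each coordinate independently with probability
$\sin^2(\vartheta/2)$. The law of the result is the \emph{arcsine mixture}
$h_A$.

On any $\mY$, partition the coordinates at random according to the Ewens
distribution with parameter $1/2$ \cite{E72}, and fill each block from its own
independent draw from $\bar p$. This gives the \emph{Ewens mixture}
\begin{equation}\label{ewens}
h_E(y)=\sum_{\Pi}
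\frac{\prod_{B\in\Pi}\frac12(|B|-1)!}{\frac12\cdot\frac32\cdots(d-\frac12)}
\prod_{B\in\Pi}\bar p_B(y(B)).
\end{equation}
Here $\Pi$ runs over the partitions of $\{1,\ldots,d\}$, and $\bar p_B$ is the
marginal density of the coordinates $y(B)$ in the block $B$.

\begin{thm}\label{thm:univ}
The densities $h_A$ and $h_E$ are admissible, and
\begin{equation}\label{upper}
W(h_A)\preceq\frac{\pi^2}4\,d(2d-1)F,\qquad W(h_E)\preceq4d(2d-1)F .
\end{equation}
Conversely, correctly specified autologistic models give
$K_d^{\rm bin}\ge\kappa_d$, and correctly specified Potts models give
$K_d\ge\lambda_d$. Therefore
\[
K_d^{\rm bin}\sim\frac{\pi^2}2\,d^2,\qquad K_d\sim8d^2,\qquad d\to\infty .
\]
\end{thm}

Consider a correctly specified autologistic model with bounded covariates, as in
\cite{MNR}. With $h=h_A$, the covariance in \eqref{clt} is at most
$(1+\tau\pi^2d^2/2)V^{-1}$. Hence $\pi^2d^2/(2\eps)$ Gibbs steps per observation
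keep every asymptotic variance within a factor $1+\eps$ of that of exact maximum
likelihood, whatever the interactions and the covariates. No choice of $h$ gives
this guarantee for all $d$ with a constant smaller than $\pi^2/2$.

These results have limits. Like the classical rule $h\propto|\ph|$, the densities
$h_\star$, $h_A$ and $h_E$ depend on $\tht$ and may be as hard to evaluate as
the norming constant. They are benchmarks for the number of Gibbs steps, and we
claim no bound on running time. Systematic scans are not covered. For
coordinates with a fixed number $q\ge3$ of values, our proof places the
asymptotic constant between $8(1-1/q)$ and $8$, so strictly above $\pi^2/2$, but
does not determine it.

\begin{exam}[Exchangeable models]\label{ex:exch}
Let $\mY=\{0,1\}^d$ and $S=\sum_jy(j)$. Suppose that $\ph$ depends on $y$ only
through $S$. This covers the autologistic models in which all sites have the
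same interactions and the same regression coefficients. Put
$\Phi_k=\sum_{S(y)>k}\ph(y)$, so that $\Phi_{-1}=\Phi_d=0$, and, with $0/0=0$,
\[
R_k^2=2d\Big(\frac{|\Phi_{k-1}|^2}k+\frac{|\Phi_k|^2}{d-k}\Big)
-|\Phi_{k-1}-\Phi_k|^2,\qquad k=0,\ldots,d .
\]
We claim that, for every positive exchangeable $h$ with $H_k=\Pr_h(S=k)$,
\begin{equation}\label{closed}
\tr W(h)=\sum_{k=0}^d\frac{R_k^2}{H_k},\qquad\text{and}\qquad
N(\ph)=\sum_{k=0}^dR_k .
\end{equation}
Thus \eqref{hstar} is the exchangeable density with $H_k\propto R_k$.

Indeed, by convexity, averaging a splitting over the permutations of the sites
increases neither \eqref{N} nor \eqref{thomson}. In a symmetric splitting all
edges between the levels $S=k$ and $S=k+1$ carry the same flow, and their total
flow must be $\Phi_k$. So the symmetric splitting is unique. For $S(y)=k$ it is
given by
\[
\binom dk\ph_j(y)=
\begin{cases}\Phi_{k-1}/k,&y(j)=1,\\-\Phi_k/(d-k),&y(j)=0.\end{cases}
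\]
Then $\sqrt Q=R_k/\binom dk$ on this level, which proves \eqref{closed}.

For later use, take $\ph=\delta_{(1,\ldots,1)}-\delta_{(0,\ldots,0)}$. Then
$R_k=\ell_k$, where
\begin{equation}\label{ell}
\ell_0=\ell_d=1,\qquad \ell_k=\frac{\sqrt2\,d}{\sqrt{k(d-k)}}\quad(0<k<d),
\qquad\sum_{k=0}^d\ell_k=2\sqrt{\kappa_d}.
\end{equation}
\end{exam}

\begin{exam}[The mean-field autologistic model]\label{ex:cw}
Consider the correctly specified model
\[
p(y|\theta)\propto\exp\Big(\frac{2\beta}d\,(S-d/2)^2+\theta S\Big),\qquad\tht=0,
\]
with known $\beta\ge0$. Let $M_\beta$ be the largest root of $x=\tanh\beta x$,
which is positive exactly when $\beta>1$. We show that, as $d\to\infty$,
\begin{equation}\label{cw}
\frac{\Ws}V\sim
\begin{cases}8V,&\beta\le1,\\ 2d^2\arcsin^2M_\beta,&\beta>1.\end{cases}
\end{equation}
Put $M=2S/d-1$. For each $\delta>0$ the probability of
$\big||M|-M_\beta\big|>\delta$ is exponentially small in $d$
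\cite[Section IV.4]{Ellis}. Also $V=d^2\Ex M^2/4\ge d/4$, because the law of $S$
is the symmetric binomial law tilted by an increasing function of $M^2$.

Here $\ph=(S-d/2)\bar p$ and $\Phi_k\ge0$. The triangle inequality for
$\sqrt Q$ gives $|R_k-\ell_k\Phi_k|\le\ell_k|\Phi_{k-1}-\Phi_k|$. Summing over
$k$ we get
\[
\Big|\sqrt{\Ws}-\Ex\Big[(S-d/2)\sum_{k<S}\ell_k\Big]\Big|
\le\Ex\big[\ell_S|S-d/2|\big].
\]
On the event $|M|\le(1+M_\beta)/2$ we have $\ell_S=O(1)$ and
$\sum_{k<S}\ell_k=c_d+\sqrt2\,d\arcsin M+O(1)$ with a nonrandom $c_d=O(d)$. The
complement contributes an exponentially small amount. Hence
\[
\frac{\sqrt{\Ws}}V=2\sqrt2\;\frac{\Ex[M\arcsin M]}{\Ex M^2}+O(V^{-1/2}).
\]
Since $\Ex M^2\ge1/d$, the fraction on the right tends to
$\arcsin(M_\beta)/M_\beta$, read as $1$ if $M_\beta=0$. This gives \eqref{cw}.

For $\beta>1$, no change of temperature or field comes close to \eqref{cw}.
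There is $c>0$ such that, for large $d$, \emph{every} density
$h\propto\exp(aS^2+bS)$ has $W(h)\ge e^{cd}$. To see this, fix
$0<\delta<M_\beta/6$ and let $k_i=\lceil d/2\rceil+i\lfloor\delta d\rfloor$ for
$i=0,1,2,3$. Then $R_{k_i}\ge\Phi_{k_i}\sim dM_\beta/4$. The third difference of
$\log H_{k_i}$ equals that of $\log\binom d{k_i}$. By Stirling's formula its
absolute value is at least a constant times $d$, since the binary entropy has a
negative third derivative on $(1/2,1)$. As all $H_{k_i}\le1$, one of them is
exponentially small, and \eqref{closed} gives the claim.
\end{exam}

\begin{exam}[Nonnegative interactions]
Consider any correctly specified autologistic model with covariates and
nonnegative interactions between distinct sites. Let the unknown parameter be
the coefficient of $S$. If $u$ is $1$-Lipschitz in the Hamming distance, then
$S-u$ is nondecreasing in each coordinate. The FKG inequality \cite{FKG} gives
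\[
\int u\ph\,dy=\Ex\,\COV(u,S|X)\le\Ex\,\VAR(S|X)=V,
\]
with equality for $u=S$. By Kantorovich duality $\Delta\sqrt{\Wi}=2V$, and by
\eqref{fisher} $\Wi\le V$. So, whenever $V\ge1$, Theorem \ref{thm:price} yields
\[
V\le\Ws/V\le\pi^2d\sqrt V .
\]
On any interaction graph, therefore, $\Ws/V$ has the worst-case order $d^2$ if
and only if the mean conditional variance of $S$ has order $d^2$.
\end{exam}

\section{Proofs}\label{sec:proofs}

The proofs rest on a formula that expresses $W$ as a supremum of linear
functions of $(\ph,h)$. Let
\[
Q^*(b_1,\ldots,b_d)=\frac1{2d}\sum_j|b_j|^2+\frac12\Big|\frac1d\sum_jb_j\Big|^2 .
\]
The matrices $2dI-\mathbf 1\mathbf 1^T$ and
$\frac1{2d}I+\frac1{2d^2}\mathbf 1\mathbf 1^T$ of $Q$ and $Q^*$ are mutually
inverse. Hence
\begin{equation}\label{young}
2\sum_ja_j^Tb_j\le2\sqrt{Q(a)Q^*(b)}\le Q(a)+Q^*(b).
\end{equation}
If $b_j=2da_j-\sum_ia_i$, then $\sum_ja_j^Tb_j=Q(a)=Q^*(b)$.

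For a finite measure $\mu$ and a finite signed measure $\nu$ on a product of $d$
measurable spaces, define
\begin{equation}\label{dual}
\mW(\nu,\mu)=\sup\Big\{2\int u\,d\nu-\int Q^*(u-v_1,\ldots,u-v_d)\,d\mu\Big\}.
\end{equation}
The supremum runs over bounded measurable real functions $u,v_1,\ldots,v_d$,
where $v_j$ does not depend on the $j$-th coordinate.

\begin{lem}\label{lem:dual}\leavevmode
\begin{enumerate}
\item[(i)] Let $\nu=(\sum_ja_j)\mu$, where $a_j\in L^2(\mu)$ and
$\int a_jv_j\,d\mu=0$ for all bounded $v_j$. Then
$\mW(\nu,\mu)\le\int Q(a)\,d\mu$.
\item[(ii)] If $(\nu,\mu)=\int(\nu_s,\mu_s)\,\zeta(ds)$ for a probability
measure $\zeta$, and $\mW(\nu_s,\mu_s)\le c(s)$ with $c$ measurable, then
$\mW(\nu,\mu)\le\int c\,d\zeta$.
\item[(iii)] The value $\mW(\nu,\mu)$ does not increase when both measures are
replaced by their images under a coordinatewise map
$T(y)=(T_1(y(1)),\ldots,T_d(y(d)))$.
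\item[(iv)] Let $h$ be admissible and $a_j=(w-P_jw)/d$. For every vector $t$,
\[
t^TW(h)t=\mW(t^T\ph,h)=\Ex_hQ(t^Ta_1,\ldots,t^Ta_d).
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:ewens}
Let $\bar p$ be any positive density on $\mY$ and let $h_E$ be given by
\eqref{ewens}. Then the Gibbs sampler for $h_E$ has a positive spectral gap.
Moreover, if $\psi\in L^2(\bar p)$ is real and $\int\psi\bar p\,dy=0$, then
\[
\mW(\psi\bar p,h_E)\le4d(2d-1)\int\psi^2\bar p\,dy .
\]
\end{lem}

Note that the one-block term in \eqref{ewens} is a positive multiple of
$\bar p$. We deduce the theorems from the lemmas, and prove the lemmas at the
end of the section.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(a) Take a splitting for which the integral in \eqref{thomson} is finite. Apply
Lemma \ref{lem:dual}(i) and (iv) to each component of $\ph$, with the functions
$\ph_j/h$ in (i). Summing over the components shows that the integral is at
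least $\tr W(h)$. For $a_j=(w-P_jw)/d$ the functions $a_jh$ form a splitting,
and it gives equality by (iv). Since $Q(a)=\sigma_h^2$, we also obtain
$\sigma_h^2\ge0$ and $\tr W(h)=\Ex_h\sigma_h^2$.

Let $h=sh_1+(1-s)h_2$ with $0<s<1$, where $h_1$ and $h_2$ are positive and have
positive spectral gaps. By \eqref{dir},
$\mathcal E_h\ge s\mathcal E_{h_1}+(1-s)\mathcal E_{h_2}$. Moreover,
\begin{gather*}
\VAR_hu\le\VAR_{h_1}u+\VAR_{h_2}u+(\Ex_{h_1}u-\Ex_{h_2}u)^2,\\
(\Ex_{h_1}u-\Ex_{h_2}u)^2\int\min(h_1,h_2)\,dy\le2\VAR_{h_1}u+2\VAR_{h_2}u .
\end{gather*}
So $h$ has a positive spectral gap. The condition $\int|\ph|^2/h\,dy<\infty$ is
preserved under mixing of pairs, because $|\ph|^2/h$ is jointly convex. Thus the
admissible pairs form a convex set. Convexity of $W$ follows from Lemma
\ref{lem:dual}(ii) and (iv).

(b) The splitting $(a_jh)$ shows that, for every admissible $h$,
\begin{equation}\label{cs}
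N(\ph)^2\le(\Ex_h\sigma_h)^2\le\Ex_h\sigma_h^2=\tr W(h).
\end{equation}
Conversely, take any splitting. Let
$c=\int\sqrt{Q(\ph_1,\ldots,\ph_d)}\,dy\in(0,\infty)$ and
$h_0=\sqrt{Q(\ph_1,\ldots,\ph_d)}/c$. By \eqref{thomson}, every admissible
$h\ge(1-\eps)h_0$ satisfies $\tr W(h)\le c^2/(1-\eps)$.

To construct such an $h$, let $h_1$ be the Ewens mixture of $(h_0+\bar p)/2$,
and put $h=(1-\eps)h_0+\eps h_1$. The density $h_1$ dominates a positive
multiple of $h_0+\bar p$. Hence $h/h_1$ is bounded away from zero and infinity.
By \eqref{dir} and Lemma \ref{lem:ewens}, $h$ has a positive spectral gap, and
by \eqref{fisher}, $\int|\ph|^2/h\,dy<\infty$. So $h$ is admissible. The same
reasoning shows that $h_E$ is admissible, so splittings exist by (a).

Letting $\eps\to0$ and minimizing over splittings gives $\Ws\le N(\ph)^2$. If
$\mY$ is finite, then \eqref{N} minimizes a norm over an affine subspace of a
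finite-dimensional space, so the infimum is attained.

(c) The upper bound follows from \eqref{cs} and (b). For the lower bound we may
assume $\|\sigma_h\|_\infty<\infty$. Put $u=2w-\bar\Psi$ and $v_j=2P_jw$. Then
$u-v_j=2da_j-\sum_ia_i$, so
\[
Q^*(u-v_1,\ldots,u-v_d)=\sigma_h^2 .
\]
Hence the functions $u-v_j$ are essentially bounded. Passing from $y$ to $y'$
one coordinate at a time, we get $|u(y)-u(y')|\le2\sum_j\|u-v_j\|_\infty$ for
almost all pairs $(y,y')$. Therefore $u$ and the $v_j$ are essentially bounded
too. For any splitting, \eqref{young} now gives
\[
\int u^T\ph\,dy=\sum_j\int(u-v_j)^T\ph_j\,dy
\le\|\sigma_h\|_\infty\int\sqrt{Q(\ph_1,\ldots,\ph_d)}\,dy .
\]
The choice $\ph_j=a_jh$ shows that the left side equals $\Ex_h\sigma_h^2$. Thus
$\Ex_h\sigma_h^2\le\|\sigma_h\|_\infty N(\ph)$, which is the lower bound. If
$\sigma_h$ is constant, this bound shows that $h$ is optimal. If $h$ is optimal,
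then \eqref{cs} is a chain of equalities, so $\sigma_h$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
The density $h_A$ is positive on a finite space, so it is admissible.
Admissibility of $h_E$ was shown above. Fix a vector $t$ and put
$\psi=t^T\ph/\bar p$. Then $\int\psi\bar p\,dy=0$, and
$\int\psi^2\bar p\,dy\le t^TFt$ by \eqref{fisher}. The second inequality in
\eqref{upper} follows from Lemma \ref{lem:ewens} and Lemma \ref{lem:dual}(iv).

For the first inequality we use a path of product measures. Let $z,z'$ be points
of a finite product space that differ in $r$ coordinates. Under $\mu_\vartheta$
let the coordinates be independent, with $y(j)=z'(j)$ with probability
$s=\sin^2(\vartheta/2)$ and $y(j)=z(j)$ otherwise. For $0<\vartheta<\pi$ we have
$ds/d\vartheta=\sqrt{s(1-s)}$. So the derivative of the path is
$\dot\mu_\vartheta=(\sum_ja_j)\mu_\vartheta$, where
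\[
a_j=\frac{\mathbf 1\{y(j)=z'(j)\}-s}{\sqrt{s(1-s)}}\quad\text{if }z(j)\ne z'(j),
\qquad a_j=0\quad\text{otherwise}.
\]
The $r$ nonzero $a_j$ are independent, centered and of unit variance under
$\mu_\vartheta$. They satisfy the condition of Lemma \ref{lem:dual}(i), and
\begin{equation}\label{path}
\int Q(a)\,d\mu_\vartheta=(2d-1)r .
\end{equation}
On $\{0,1\}^d$ take $z'$ opposite to $z$, and denote the path by
$\mu_{z,\vartheta}$. It starts at $\delta_z$ and reaches the uniform
distribution at $\vartheta=\pi/2$. Since $\psi$ is centered,
\[
(\psi\bar p,\,h_A)=\sum_z\bar p(z)\,\frac2\pi\int_0^{\pi/2}
\Big(-\frac\pi2\,\psi(z)\dot\mu_{z,\vartheta},\ \mu_{z,\vartheta}\Big)d\vartheta .
\]
By Lemma \ref{lem:dual}(i) and \eqref{path} with $r=d$, the value of $\mW$ at
the pair under the integral is at most $\frac{\pi^2}4d(2d-1)\psi(z)^2$. Lemma
\ref{lem:dual}(ii) and (iv) complete the proof of \eqref{upper}.

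We turn to the lower bounds. On $\{1,\ldots,q\}^d$ let $S_c(y)$ be the number of
coordinates equal to $c$. Consider the Potts model with a constant covariate,
\begin{equation}\label{potts}
p(y|\theta)\propto\exp\Big(\beta\sum_{i<j}\mathbf 1\{y(i)=y(j)\}
+\sum_{c=1}^{q-1}\theta_cS_c(y)\Big),\qquad\tht=0 .
\end{equation}
For $q=2$ it is an autologistic model. Since $\sum_cS_c=d$, for each
$c=1,\ldots,q$ there is a vector $t_c$ with
\[
t_c^T\ph=(S_c/d-1/q)\,\bar p,\qquad t_c^TFt_c=\Ex_{\bar p}(S_c/d-1/q)^2 .
\]

We build test functions for \eqref{dual} from numbers
$\gamma_0,\ldots,\gamma_d\ge0$. With $\ell_k$ from \eqref{ell}, set
$b_0^-=\gamma_0$, $b_d^+=\gamma_d$ and
\[
b_k^+=(1-k/d)\,\ell_k\gamma_k,\qquad b_k^-=(k/d)\,\ell_k\gamma_k\qquad(0<k<d).
\]
Define $U(0)=0$ and $U(k+1)=U(k)+b_k^-+b_{k+1}^+$, so that
$U(d)=\sum_k\ell_k\gamma_k$. Let $S_c^j=S_c-\mathbf 1\{y(j)=c\}$ and
\[
u^c=U(S_c),\qquad v_j^c=U(S_c^j)+b^-_{S_c^j}.
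\]
If $S_c(y)=k$, then $u^c-v_j^c$ equals $b_k^+$ at the $k$ sites with $y(j)=c$,
and $-b_k^-$ at the others. For $0<k<d$ these differences sum to zero, and
\[
Q^*(u^c-v_1^c,\ldots,u^c-v_d^c)=\frac{k(d-k)}{2d^2}\,\ell_k^2\gamma_k^2=\gamma_k^2 .
\]
For $k=0$ and $k=d$ the differences are all equal, and again $Q^*=\gamma_k^2$.

Suppose that $\sum_c\gamma_{S_c(y)}^2=1$ for all $y$, and put
$J=\sum_c\int u^c\,t_c^T\ph\,dy$. Insert the functions $Ju^c$ and $Jv_j^c$ in
\eqref{dual} and sum over $c$. By Lemma \ref{lem:dual}(iv), every admissible $h$
satisfies
\[
\sum_ct_c^TW(h)t_c\ge2J^2-J^2=J^2 .
\]
Hence $K\ge J^2/\sum_ct_c^TFt_c$. As $\beta\to\infty$, the distribution $\bar p$
tends to the uniform distribution on the $q$ constant configurations. Then
$J\to(1-1/q)U(d)$ and $\sum_ct_c^TFt_c\to1-1/q$, so
\begin{equation}\label{lower}
\liminf_{\beta\to\infty}K\ge\Big(1-\frac1q\Big)\Big(\sum_{k=0}^d\ell_k\gamma_k\Big)^2 .
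\end{equation}
For $q=2$ take $\gamma_k=1/\sqrt2$. By \eqref{ell} the right side of
\eqref{lower} is $\kappa_d$. For general $q$ take $\gamma_k=\sqrt{k/d}$. The
right side is then $(1-1/q)\lambda_d$, and we let $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
On a finite space $N$ is a norm on the functions with zero sum. For any coupling
$\Gamma$ of $\nu_-$ and $\nu_+$,
\begin{equation}\label{coupling}
N(\ph)\le\frac12\sqrt{\Wi}\,\sum_{z,z'}\Gamma(z,z')\,N(\delta_{z'}-\delta_z).
\end{equation}

(a) Let $z$ and $z'$ differ in $r$ coordinates, and take the path
$\mu_\vartheta$ from the previous proof. The functions $a_j\mu_\vartheta$ split
$\dot\mu_\vartheta$, so $N(\dot\mu_\vartheta)\le\sqrt{(2d-1)r}$ by \eqref{path}
and the Cauchy--Schwarz inequality. Integrating over $(0,\pi)$ gives
$N(\delta_{z'}-\delta_z)\le\pi\sqrt{(2d-1)r}$. The upper bound follows from
\eqref{coupling} with an optimal coupling, Jensen's inequality and Theorem
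\ref{thm:opt}(b).

For the lower bound, let $P$ be any chain as in the statement, with stationary
density $h$, and let $(I-P)w=\bar\Psi$. From \eqref{W},
\[
W=2\langle\bar\Psi,w\rangle_h-\|\bar\Psi\|_h^2=\langle w,(I-P^2)w\rangle_h .
\]
By Kantorovich duality there is a function $u$, $1$-Lipschitz in the Hamming
distance, with $\int u\ph\,dy=\frac12\Delta\sqrt{\Wi}$. One step of the chain
changes $u$ by at most $1$. Therefore $|Pu-u|\le1$, and
\begin{gather*}
\langle u,(I-P^2)u\rangle_h=\Ex_h\VAR\big(u(Y^2)\,|\,Y^1\big)\le1,\\
\langle w,(I-P^2)u\rangle_h=\int(u+Pu)\ph\,dy\ge(\Delta-1)\sqrt{\Wi}.
\end{gather*}
The Cauchy--Schwarz inequality for the nonnegative operator $I-P^2$ gives
$W\ge(\Delta-1)^2\Wi$.

(b) Any pair $z,z'$ is the image of $(0,\ldots,0),(1,\ldots,1)$ under a
coordinatewise map from $\{0,1\}^d$ to $\mY$. Such a map carries a splitting to
a splitting. It does not increase the integral in \eqref{N}, by the triangle
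inequality for $\sqrt Q$. Hence $N(\delta_{z'}-\delta_z)\le2\sqrt{\kappa_d}$ by
\eqref{closed} and \eqref{ell}, and \eqref{coupling} gives
$\Ws\le\kappa_d\Wi$.

In model \eqref{potts} with $q=2$ the parameter is scalar, so $K=\Ws/F$. Also
$\Wi\le F$ by \eqref{fisher}. Thus \eqref{lower} shows that
$\Ws/\Wi\to\kappa_d$ as $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
In (i) we have $\int u\,d\nu=\sum_j\int a_j(u-v_j)\,d\mu$, so the claim follows
from \eqref{young}. Part (ii) holds because the expression in \eqref{dual} is
linear in $(\nu,\mu)$. Part (iii) holds because $v_j\circ T$ does not depend on
the $j$-th coordinate.

In (iv) we replace $\ph$ by $t^T\ph$ and treat it as scalar. The $a_j$ satisfy
the conditions of (i), with $\sum_ja_j=\bar\Psi$. Since the $P_j$ are orthogonal
projections,
\[
\Ex_hQ(a)=2\langle w,(I-P)w\rangle_h-\|\bar\Psi\|_h^2
=\|\bar\Psi\|_h^2+2\sum_{k\ge1}\langle\bar\Psi,P^k\bar\Psi\rangle_h=W(h).
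\]
So $\mW(\ph,h)\le W(h)$ by (i). For $u=2w-\bar\Psi$ and $v_j=2P_jw$ we have
$u-v_j=2da_j-\sum_ia_i$. By the equality case of \eqref{young}, the expression
in \eqref{dual} then equals $\Ex_hQ(a)$. This expression is continuous in
$u,v_j\in L^2(h)$, so truncating these functions gives $\mW(\ph,h)\ge W(h)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ewens}]
We lift the problem to a larger product space. Let $\Omega=\mY\times[0,1]$, and
let $\eta$ be the product of $\bar p$ and the uniform law. The extra factor only
ensures that $\eta$ has no atoms. Draw a partition $\Pi$ with the weights in
\eqref{ewens}, and give its blocks independent labels with law $\eta$. Let
$\xi_j$ be the label of the block containing $j$, and let $\Lambda$ be the law
of $\xi=(\xi_1,\ldots,\xi_d)$ on $\Omega^d$. Let $T$ be the coordinatewise map
that takes from $\xi_j$ the $j$-th coordinate of its $\mY$-component. Then $T$
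carries $\Lambda$ to $h_E$.

The law $\Lambda$ is that of the first $d$ draws from the Blackwell--MacQueen
urn with parameter $\frac12\eta$ \cite{BM73}. It is exchangeable, and the
conditional law of $\xi_j$ given the other labels is
\begin{equation}\label{urn}
\frac1{d-\frac12}\Big(\frac12\,\eta+\sum_{i\ne j}\delta_{\xi_i}\Big).
\end{equation}

\emph{Spectral gap.} Couple two Gibbs samplers for $\Lambda$ as follows. Both
update the same site, and in \eqref{urn} both copy from the same site $i$ or
both take the same new label. In one step the expected number of disagreeing
sites is multiplied by at most
\[
\rho=1-\frac1d+\frac{d-1}{d(d-\frac12)}=1-\frac1{d(2d-1)} .
\]
Hence, for bounded centered $u$, the transition operator satisfies
$\|P^ku\|_\infty\le2d\rho^k\|u\|_\infty$. As $P$ is self-adjoint, the spectral
measure of $u$ is supported in $[-\rho,\rho]$. Such $u$ are dense among the
centered functions in $L^2(\Lambda)$, so the gap for $\Lambda$ is at least
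$1-\rho$. For $u\in L^2(h_E)$, formula \eqref{dir} gives
\[
\mathcal E_{h_E}(u)\ge\mathcal E_\Lambda(u\circ T)\ge(1-\rho)\VAR_{h_E}u .
\]

\emph{The splitting.} We regard $\psi$ as a function on $\Omega$. Put $e_0=1$
and $e_r=\prod_{i=1}^r\frac{2i}{2i+1}$. Let $n_j$ be the size of the block
containing $j$. Summing the weights in \eqref{ewens} over the choice of this
block and the partition of its complement, we find
\begin{equation}\label{size}
\Pr(n_j=d-r)=\frac{e_{d-1}}{(2r+1)e_r},\qquad r=0,\ldots,d-1 .
\end{equation}
In particular, $\Pi$ has a single block with probability $e_{d-1}$. Define
\[
\chi(k)=\frac{2d-1}{d}\cdot\frac{e_{d-k}}{e_{d-1}},\qquad
b_j=\chi(n_j)\psi(\xi_j),\qquad a_j=b_j-\Ex(b_j\,|\,\xi_i,\ i\ne j).
\]
A new label contributes nothing to this conditional expectation, because $\psi$
is centered. So, by \eqref{urn}, $a_j$ is a linear combination of the values
$\psi_B$ of $\psi$ at the labels of the blocks $B\in\Pi$. For $|B|=k$, the
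coefficient of $\psi_B$ in $a_j$ is
\begin{equation}\label{coef}
\frac{2(d-k)+1}{2d-1}\,\chi(k)\quad\text{if }j\in B,\qquad
-\frac{2k}{2d-1}\,\chi(k+1)\quad\text{if }j\notin B .
\end{equation}
For $k<d$, the coefficient of $\psi_B$ in $\sum_ja_j$ is therefore
\[
\frac k{2d-1}\Big[\big(2(d-k)+1\big)\chi(k)-2(d-k)\chi(k+1)\Big]=0,
\]
since $(2r+1)e_r=2re_{r-1}$. For $k=d$ it is $1/e_{d-1}$. Thus
\[
\sum_ja_j=\frac{\psi(\xi_1)}{e_{d-1}}\,\mathbf 1\{\Pi\text{ has one block}\},
\]
and $T$ carries $(\sum_ja_j)\Lambda$ to $\psi\bar p$.

\emph{Its cost.} Given $\Pi$, the variables $\psi_B$ are independent and
centered, with variance $\|\psi\|^2=\int\psi^2\bar p\,dy$. From \eqref{coef} and
\eqref{size},
\[
\Ex a_j^2=\Ex a_jb_j
=\|\psi\|^2\,\Ex\Big[\chi(n_j)^2\,\frac{2(d-n_j)+1}{2d-1}\Big]
=\|\psi\|^2\,\frac{2d-1}{d^2e_{d-1}}\sum_{r=0}^{d-1}e_r .
\]
For $r\ge1$ we have $e_r=2(r+1)e_r-2re_{r-1}$, so the last sum equals
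$2de_{d-1}-1$. Hence $\Ex a_j^2\le2(2d-1)\|\psi\|^2/d$. Lemma
\ref{lem:dual}(i) and (iii) now give
\[
\mW(\psi\bar p,h_E)\le\Ex\,Q(a)\le2d\sum_j\Ex a_j^2\le4d(2d-1)\|\psi\|^2 .\qedhere
\]
\end{proof}

\end{document}
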